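\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\av}{av}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algo}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{An elementary proof of the strong law for an adaptive sampler with intractable normalizing constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atchad\'e, Lartillot and Robert introduced a sampler for posterior distributions whose likelihood contains an unknown normalizing constant, and stated a strong law of large numbers for it. Their proof solves Poisson's equation for a sequence of random kernels and imports the convergence of the Wang-Landau algorithm. We give a self-contained proof that does neither. It rests on a one-step martingale identity, which handles both the sampler and the Wang-Landau recursion. For the latter we use two conditions absent from the original statement, one on the step-sizes and one on the auxiliary kernels. Both hold in the original applications, and we show by example that the statement is false if either is left out.
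\end{abstract}

\section{Introduction}\label{intro}
Many statistical models give the likelihood only up to a factor that depends on the parameter. The data $x_0$ are drawn from $e^{E(x,\theta)}\lambda(dx)/Z(\theta)$ on a space $(\X,\B)$, and the integral $Z(\theta)=\int e^{E(x,\theta)}\lambda(dx)\in(0,\infty)$ is too hard to compute. With a prior density $\mu$ on $\Theta$, one then cannot run a Metropolis algorithm on the posterior
\begin{equation}\label{pd}
\pi(\theta)\propto e^{E(x_0,\theta)}\mu(\theta)/Z(\theta).
\end{equation}
Atchad\'e, Lartillot and Robert \cite{alr} estimate the function $Z$ with an auxiliary Wang-Landau chain \cite{wl} and use the current estimate in each Metropolis step. Their Theorem 3.1 asserts that the output $\{\theta_n\}$ satisfies
\begin{equation}\label{lln}
\frac1n\sum_{k=1}^n h(\theta_k)\to\pi(h)\quad\text{a.s.}
\end{equation}
for every bounded measurable $h$. All our references to \cite{alr} are to the preprint of April 2008.

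The known route to (\ref{lln}) has two parts. The first is a law of large numbers for slowly changing kernels. Following \cite{am}, one solves Poisson's equation for each kernel and proves that the solution is stable when the kernel is perturbed. This is the argument of \cite{alr}. A general version is in \cite{fmp}, and the simplest account we know, for a fixed target, is \cite{lv}. The second part is the convergence of the Wang-Landau estimates. For this \cite{alr} appeals to \cite{al}, which treats a slightly different update. Later proofs for related updates \cite{fjkls,dl} combine a stability argument, an analysis of the Markovian noise and a general convergence theorem for stochastic approximation.

In this paper both parts come from one observation: in a long-run average, a function $f$ of the chain may be replaced by $Kf$, where $K$ is the current kernel, since the difference is martingale noise. We make this replacement $L$ times, take the limit in $n$, and only then let $L$ grow. With $L$ fixed, the effect of adaptation is $o(1)$ and needs no estimate. No Poisson equation, perturbation theorem or stochastic approximation theorem is used. Stability is also immediate, because the update of \cite{alr} keeps the differences of its weights bounded on every path.

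The replacement of $f$ by $K^Lf$ goes back to Breiman \cite{breiman} for homogeneous chains. Its relatives in adaptive Monte Carlo are the mixingale proofs of \cite{hst,ar} and the fixed-window coupling of \cite{rr}, which gives a weak law. Splitting noise into a convergent series and a vanishing term is classical in stochastic approximation \cite{kc}, and inequality (\ref{restoring}) below is the strong convexity bound of \cite{dl}. Our contribution is to combine these ideas in a weighted form of Breiman's argument that carries the whole proof.

One qualification is needed. Read literally, the theorem of \cite{alr} is false, because its hypotheses do not imply the Wang-Landau convergence that it imports. We therefore state the result in two parts. The first contains everything that \cite{alr} deduces from that convergence, with no new condition on the step-sizes or the auxiliary kernels. The second proves the convergence itself under two further conditions, neither of which can be deleted.

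Section \ref{algo} recalls the sampler and Section \ref{theory} states the theorem. The counterexamples are in Section \ref{examples}, and the proof is in Section \ref{proofs}.

\section{Sampling with an estimated normalizing constant}\label{algo}
Fix points $\theta^{(1)},\ldots,\theta^{(d)}$ in $\Theta$ and put
\[
z(i)=\log Z(\theta^{(i)}),\qquad \nu_i(dx)=e^{E(x,\theta^{(i)})-z(i)}\lambda(dx).
\]
Let $P_i$ be a transition kernel on $\X$ that leaves $\nu_i$ invariant. Let $\kappa(\theta,\theta^{(i)})\ge0$ be smoothing weights whose sum over $i$ is $1$. For a positive function $\zeta$ on $\Theta$, let $\pi_\zeta$ be the density (\ref{pd}) with $\zeta$ in place of $Z$, and let $Q_\zeta$ be a kernel that leaves $\pi_\zeta$ invariant. All functions, random or not, are jointly measurable in their arguments.

The sampler carries an auxiliary point $X_n$, a label $I_n\in\{1,\ldots,d\}$ and a vector $c_n\in\Real^d$ that estimates $z$ up to an additive constant. Let $N_n(i)$ be the number of $k\in\{1,\ldots,n\}$ with $I_k=i$, and define
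\begin{gather*}
r_n(x,i)=\frac{e^{E(x,\theta^{(i)})-c_n(i)}}{\sum_j e^{E(x,\theta^{(j)})-c_n(j)}},\qquad
v_{n,i}(\theta)=\frac1{N_n(i)}\sum_{k=1}^n e^{E(X_k,\theta)-E(X_k,\theta^{(i)})}\mathbf 1_{\{I_k=i\}},\\
Z_n(\theta)=\sum_{i=1}^d\kappa(\theta,\theta^{(i)})\,e^{c_n(i)}v_{n,i}(\theta).
\end{gather*}

\begin{algo}[\cite{alr}]
Start from any fixed $(X_0,I_0,c_0,\theta_0)$. At time $n$, conditionally on everything generated so far:
\begin{description}
\item[1.] Draw $X_{n+1}$ from $P_{I_n}(X_n,\cdot)$.
\item[2.] Draw $I_{n+1}$ from $r_n(X_{n+1},\cdot)$.
\item[3.] Set $c_{n+1}=c_n+\gamma_n r_n(X_{n+1},\cdot)$, where $\gamma_n$ is the step-size.
\item[4.] Draw $\theta_{n+1}$ from $Q_{Z_{n+1}}(\theta_n,\cdot)$.
\end{description}
\end{algo}

\begin{remark}
Until every label has been visited, $\pi_{Z_n}$ may be undefined. We shall see that this period is finite, so any convention will do. A random initial state is handled by conditioning on it.
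\end{remark}

\section{Convergence analysis}\label{theory}
Let $\G_n$ be generated by $(X_k,I_k,c_k,\theta_k)$, $k\le n$, and let $\F_n$ be generated by $\G_n$ and $(X_{n+1},I_{n+1},c_{n+1})$. We write $\norm f=\sup\abs f$ for a function, $\norm\sigma=\sup_{\norm f\le1}\abs{\sigma(f)}$ for a signed measure, and $\norm K=\sup_y\norm{K(y,\cdot)}$ for a signed kernel. The set $\Theta\subset\Real^q$ is compact and carries Lebesgue measure. The first three assumptions are those of \cite{alr}.

\medskip
\noindent\textbf{(A1)}: \textit{$m\le E\le M$ on $\X\times\Theta$ for some real $m,M$.}

\medskip
\noindent\textbf{(A2)}: \textit{$Q_\zeta$ is the Metropolis kernel for $\pi_\zeta$ with a proposal density $p$ such that $p^{n_0}\ge\eps_0$ on $\Theta\times\Theta$, for some $n_0\ge1$ and $\eps_0>0$.}

\medskip
\noindent\textbf{(A3)}: \textit{$\gamma_n>0$ is $\F_n$-measurable, and almost surely $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.}

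\begin{remark}
In the analysis of \cite{alr}, the acceptance probability is that of a symmetric $p$ and a flat prior. We read (A2) in the same way, but allow any $\mu$ bounded away from $0$ and $\infty$. Some such convention is unavoidable, since a chain with short proposals cannot cross a wide strip on which $\mu$ vanishes.
\end{remark}

The remaining hypothesis of \cite{alr} is that each $P_i$ is geometrically ergodic. The proof there relies on the consistency of the auxiliary estimates: for all $i,j$ and $\theta$,
\begin{equation}\label{cons}
c_n(i)-c_n(j)\to z(i)-z(j)\quad\text{and}\quad v_{n,i}(\theta)\to Z(\theta)/Z(\theta^{(i)})\qquad\text{a.s.}
\end{equation}
We prove (\ref{cons}) under the next two conditions. The second requires geometric ergodicity of only one kernel, but asks the others to share its drift function.

\medskip
\noindent\textbf{(A4)}: \textit{The sequence $\{\gamma_n\}$ is either nonrandom or almost surely nonincreasing.}

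\medskip
\noindent\textbf{(A5)}: \textit{There are $V:\X\to[1,\infty)$, $\rho,\beta\in(0,1)$ and $b<\infty$ such that $P_iV\le\beta V+b$ for all $i$, and such that one kernel, say $P_1$, satisfies $\norm{P_1^n(x,\cdot)-\nu_1}\le V(x)\rho^n$ for all $x$ and $n$.}

\begin{theorem}\label{thm}
Assume (A1)-(A3), and let $h:\Theta\to\Real$ be bounded and measurable.
\begin{enumerate}
\item[(i)] With no ergodicity assumption on the $P_i$,
\begin{equation}\label{track}
\frac1n\sum_{k=1}^n\big(h(\theta_k)-\pi_{Z_k}(h)\big)\to0\quad\text{a.s.}
\end{equation}
If (\ref{cons}) holds, then so does the strong law (\ref{lln}).
\item[(ii)] Under (A4) and (A5), the limits (\ref{cons}) hold, and hence so does (\ref{lln}).
\end{enumerate}
\end{theorem}
\begin{proof}This is the content of Section \ref{proofs}.\end{proof}

\begin{remark}
\begin{enumerate}
\item (A4) admits every nonrandom sequence allowed by (A3), as well as the random flat-histogram schedule of \cite{alr}.
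\item (A5) holds with a constant $V$ as soon as one $P_i$ is uniformly ergodic. This covers ergodic kernels on a finite $\X$, the setting of all the applications in \cite{alr}. On general spaces a common drift function is the usual assumption in adaptive Monte Carlo (see e.g.\ \cite{fmp}).
\end{enumerate}
\end{remark}

\section{Examples}\label{examples}
Both examples satisfy (A1)-(A3) with geometrically ergodic kernels, and in both (\ref{lln}) fails. They are not used in the proof of the theorem. Take $\Theta=[-1,1]$, a flat prior and $p\equiv1/2$. Let $\lambda$ be counting measure on $\{-1,1\}$ and $E(x,\theta)=\theta x$, so that $Z(\theta)=2\cosh\theta$. Take $d=2$, $\theta^{(1)}=-1$, $\theta^{(2)}=1$ and $c_0=0$. Let $\kappa(\theta,\theta^{(2)})$ be strictly increasing in $\theta$, as it is for the Gaussian weights of \cite{alr}.

\subsection{Step-sizes that depend on the label}
Let $\X=\{-1,1\}$ and $P_i(x,\cdot)=\nu_i$, so that (A5) holds. Put $\gamma_n=(n+1)^{-1}$ if $I_n=2$ and $\gamma_n=(n+1)^{-2}$ otherwise. By (\ref{stable}) below, label $2$ has positive lower frequency, so (A3) holds. The difference $\Delta_n=c_n(2)-c_n(1)$ is bounded and obeys
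\[
\Delta_{n+1}=\Delta_n+\gamma_n\tanh(X_{n+1}-\Delta_n/2).
\]
The function $\phi(\Delta)=\int\tanh(x-\Delta/2)\nu_2(dx)$ has $\phi'<0$ and $\phi(0)>0>\phi(2)$, so it vanishes at some $\Delta^*>0$. For $y_n=(\Delta_n-\Delta^*)^2$ and some $\alpha>0$ we get
\[
y_{n+1}\le(1-\alpha\gamma_n)y_n+\gamma_ns_n+\gamma_n^2,\qquad
s_n=2(\Delta_n-\Delta^*)\big(\tanh(X_{n+1}-\Delta_n/2)-\phi(\Delta_n)\big).
\]
The series $\sum\gamma_ns_n$ converges: its terms with $I_n=2$ are martingale differences of size $O(1/n)$, and the others are $O(1/n^2)$. Lemma \ref{kron} gives $\Delta_n\to\Delta^*$, whereas $z(2)-z(1)=0$.

The second limit in (\ref{cons}) still holds, as its proof does not use (A4). By the last paragraph of Section \ref{parti}, $\pi_{Z_n}$ converges to the density proportional to
\[
\pi(\theta)\big/\big(1+(e^{\Delta^*}-1)\kappa(\theta,\theta^{(2)})\big).
\]
The denominator is strictly increasing. By (\ref{track}), $n^{-1}\sum_{k\le n}\theta_k$ converges almost surely to a number strictly below the posterior mean.

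\subsection{Kernels with no common drift function}\label{exdrift}
Now let $\gamma_n=1/(n+1)$, so that (A4) holds. Add to $\{-1,1\}$ the quadrant $H=\{1,2,\ldots\}^2$, with $\lambda(H)=0$ and $E=0$ on $H$. From a point of $H$, let $P_1$ move by $(-1,2)$ and $P_2$ by $(2,-1)$. If the move would leave $H$, or if the current point is $\pm1$, let $P_i$ draw from $\nu_i$ instead. Then $P_i^n((j,k),\cdot)=\nu_i$ for $n\ge\max(j,k)$, so each kernel is geometrically ergodic from every starting point.

While $X_n$ stays in $H$, we have $c_n(1)=c_n(2)$ and the new labels are fair coin tosses. Each coordinate of $X_n$ is then a random walk with drift $1/2$, an effect of the kind known as Parrondo's paradox \cite{ha}. Such a walk has a finite infimum. So if $X_0=(N,N)$ with $N$ large, $X_n$ stays in $H$ forever with positive probability. On that event $Z_n$ is eventually constant in $\theta$, and $\pi_{Z_n}(\theta)\propto\pi(\theta)\cosh\theta$. By (\ref{track}), the strong law fails for $h(\theta)=\abs\theta$.

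\section{Conclusion}
The strong law for this sampler, including the convergence of its Wang-Landau component, follows from martingale convergence and the mixing of each frozen kernel. Conditions (A4) and (A5) cannot be deleted, but we do not claim that they are the weakest possible. In particular, the example of Section \ref{exdrift} starts in a $\lambda$-null set. We leave open whether geometric ergodicity of each $P_i$ can replace (A5) for $\lambda$-almost every starting point.

\section{Proof of Theorem \ref{thm}}\label{proofs}
We use the martingale convergence theorem in its local form: a series of adapted terms with conditional mean zero converges almost surely on the event that the conditional variances have a finite sum. (Stopping before that sum exceeds a given level produces a martingale bounded in $L^2$.) Constants may depend on the sample path.

\subsection{An averaging lemma}
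Fix weights $w_n>0$ with $\sum w_n=\infty$ and $\sum w_n^2<\infty$. Define the upper average of a real sequence by
\[
\av(a_n)=\inf\Big\{\limsup_n\,(a_n-s_n):\ \sum w_ns_n\text{ converges}\Big\}.
\]
It is monotone, positively homogeneous and at most $\limsup a_n$. It does not change if we add to $a_n$ a term $o(1)$, or a term $s_n$ with $\sum w_ns_n$ convergent. The following is a form of Kronecker's lemma.

\begin{lemma}\label{kron}
If $\alpha>0$ and $y_n\le(1-\alpha w_n)y_{n-1}+w_na_n$, then $\limsup y_n\le\av(a_n)/\alpha$. In particular, for $w_n=1/n$ we have $\limsup n^{-1}\sum_{k\le n}a_k\le\av(a_n)$.
\end{lemma}
\begin{proof}
Let $t>\limsup(a_n-s_n)$ with $\sum w_ns_n$ convergent, and put $y_n'=y_n+\sum_{k>n}w_ks_k-t/\alpha$. For large $n$ we have $y_n'\le(1-\alpha w_n)y_{n-1}'$ and $\alpha w_n<1$. Since $\sum w_n=\infty$, it follows that $\limsup y_n'\le0$.
\end{proof}

Call a random sequence of functions or kernels \emph{slow} if, almost surely, it is bounded in norm and its successive differences tend to $0$ in norm.

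\begin{lemma}\label{main}
Let a process $Y_n$, slow transition kernels $K_n$, slow functions $f_n$ and the weights $w_n$ be adapted to a filtration $\{\mathcal H_n\}$, with $\Pr(Y_{n+1}\in\cdot\mid\mathcal H_n)=K_n(Y_n,\cdot)$. If the weights are nonrandom or nonincreasing, then almost surely, for all $L\ge0$,
\[
\av\big(f_n(Y_n)\big)=\av\big(K_{n-L}^Lf_{n-L}(Y_{n-L})\big).
\]
\end{lemma}
\begin{proof}
We pass from $L$ to $L+1$. The functions $g_n=K_n^Lf_n$ are slow by the triangle inequality, so
\[
g_n(Y_n)=K_{n-1}g_{n-1}(Y_{n-1})+D_n+o(1),\qquad D_n=g_{n-1}(Y_n)-K_{n-1}g_{n-1}(Y_{n-1}).
\]
After shifting the index by $L$, it is enough to show that $\sum w_{n+L}D_n$ converges. Now $D_n$ has conditional mean zero and $\abs{D_n}\le2\norm{f_{n-1}}$. For nonrandom weights the martingale convergence theorem applies directly. For nonincreasing weights it applies to $\sum w_{n-1}D_n$, and $\sum\abs{w_{n-1}-w_{n+L}}<\infty$.
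\end{proof}

Because the identity holds for all $L$ at once, $L$ may be chosen after the sample path is fixed.

\subsection{Proof of part (i)}\label{parti}
If $c_n(i)-c_n(j)\ge M-m$, then $r_n(x,i)\le r_n(x,j)$ for every $x$, so this difference does not increase at the next step. Otherwise it increases by at most $\gamma_n$. Hence, whenever the step-sizes are bounded, there is $\delta>0$ such that
\begin{equation}\label{stable}
\sup_{n,i,j}\abs{c_n(i)-c_n(j)}<\infty,\qquad \inf_{n,x,i}r_n(x,i)\ge\delta,\qquad\liminf_n N_n(i)/n\ge\delta.
\end{equation}
The last bound follows from $\Pr(I_{n+1}=i\mid\G_n)\ge\delta$ and the strong law for bounded martingale differences.

For large $n$, therefore, $v_{n,i}(\theta)$ is a running mean of $N_n(i)\to\infty$ numbers in $[e^{m-M},e^{M-m}]$. Also $c_{n+1}-c_n\to0$. Since $Z_n(\theta)$ is a convex combination of the $e^{c_n(i)}v_{n,i}(\theta)$, two facts follow.

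First, $Z_{n+1}/Z_n\to1$ uniformly on $\Theta$. So $\pi_{Z_n}(h)$ and the acceptance probabilities $\min\{1,\pi_{Z_n}(\theta')/\pi_{Z_n}(\theta)\}$ are slow, and hence so are the kernels $Q_{Z_n}$.

Second, $Z_n(\theta)/Z_n(\theta')$ is bounded uniformly in $\theta,\theta'$ and large $n$. So the acceptance probabilities are at least some $a>0$, and $Q_{Z_n}^{n_0}(\theta,d\theta')\ge a^{n_0}\eps_0\,d\theta'$. If $\eta>0$ is the mass of this last measure, Doeblin's bound gives, for large $n$ and all $L$,
\[
\norm{Q_{Z_n}^Lh-\pi_{Z_n}(h)}\le2\norm h(1-\eta)^{\lfloor L/n_0\rfloor}.
\]

Apply Lemma \ref{main} to $\theta_n$ and $\F_n$, with $K_n=Q_{Z_{n+1}}$, $f_n=h-\pi_{Z_{n+1}}(h)$ and $w_n=1/n$. Letting $L\to\infty$ gives $\av(h(\theta_n)-\pi_{Z_n}(h))\le0$. The same holds for $-h$, and Lemma \ref{kron} yields (\ref{track}).

If (\ref{cons}) holds, then $e^{z(1)-c_n(1)}Z_n(\theta)\to Z(\theta)$ almost surely for each $\theta$. By Fubini's theorem, almost surely this convergence holds for almost every $\theta$. For large $n$ these functions are uniformly bounded away from $0$ and $\infty$, and the constant factor does not affect $\pi_{Z_n}$. Dominated convergence gives $\pi_{Z_n}(h)\to\pi(h)$, and (\ref{lln}) follows.\qed

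\subsection{Proof of part (ii)}
Given $\G_n$, the pair $Y_n=(X_n,I_n)$ moves according to
\[
K_n\big((x,i),(dx',j)\big)=P_i(x,dx')\,r_n(x',j).
\]
This kernel preserves the probability $\Lambda_n(dx,i)\propto e^{E(x,\theta^{(i)})-c_n(i)}\lambda(dx)$, whose two conditional laws are $\nu_i$ and $r_n(x,\cdot)$. From $n$ to $n+1$, both $r_n$ and $\Lambda_n$ change by factors in $[e^{-\gamma_n},e^{\gamma_n}]$, so $r_n$, $K_n$ and $\Lambda_n$ are slow.

Take $\G_n$-adapted weights that are nonrandom or nonincreasing. Put $W=\sqrt V$, viewed also as a function of $(x,i)$, and $C=\sqrt b/(1-\sqrt\beta)$. Assumption (A5) enters only through two bounds, which hold almost surely:
\begin{gather}
\text{for each $\eps>0$ there is $L$ with }\ \norm{K_n^L(y,\cdot)-\Lambda_n}\le\eps W(y)\ \text{ for all }n,y;\label{mix}\\
\av\big(W(X_{n-L})\big)\le C\ \text{ for all }L.\label{tight}
\end{gather}
For constant $V$ the first is Doeblin's argument and the second is trivial. We check the general case in Section \ref{drift}. Given these bounds, Lemma \ref{main} applied to $f_n-\Lambda_n(f_n)$ shows that its upper average along $Y_n$ is at most $\eps C\sup_n\norm{f_n}$ for every $\eps$. Thus, for all slow adapted $f_n$,
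\begin{equation}\label{avg}
\av\big(f_n(Y_n)-\Lambda_n(f_n)\big)\le0\quad\text{a.s.}
\end{equation}
We use this once for each limit in (\ref{cons}).

\medskip\noindent\emph{The limit of $v_{n,i}(\theta)$.} Take $w_n=1/n$ and
\[
f(x,j)=\big(e^{E(x,\theta)-E(x,\theta^{(i)})}-Z(\theta)/Z(\theta^{(i)})\big)\mathbf 1_{\{j=i\}}.
\]
Then $\Lambda_n(f)=0$ for all $n$. Applying (\ref{avg}) and Lemma \ref{kron} to $\pm f$ gives $n^{-1}\sum_{k\le n}f(Y_k)\to0$. Divide by $N_n(i)/n$ and use (\ref{stable}).

\medskip\noindent\emph{The limit of $c_n$.} Take $w_n=\gamma_{n-1}$, which is allowed by (A3) and (A4). Let $u_n$ be the orthogonal projection of $c_n-z$ onto $\{u\in\Real^d:\sum_iu(i)=0\}$, and put $f_n(x)=\sum_iu_n(i)r_n(x,i)$. By (\ref{stable}), $u_n$ is bounded, and so $f_n$ is slow. Step 3 of the algorithm gives, in the Euclidean norm,
\[
\abs{u_n}^2\le\abs{u_{n-1}}^2+2w_nf_{n-1}(X_n)+w_n^2.
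\]
Under $\Lambda_n$ the label $i$ has probability proportional to $e^{-u_n(i)}$. As $u_n$ is bounded and sums to zero, there is $\alpha>0$ with
\begin{equation}\label{restoring}
\Lambda_n(f_n)=\frac{\sum_iu_n(i)\big(e^{-u_n(i)}-1\big)}{\sum_ie^{-u_n(i)}}\le-\alpha\abs{u_n}^2 .
\end{equation}
Combining the two displays and using slowness,
\[
\abs{u_n}^2\le(1-2\alpha w_n)\abs{u_{n-1}}^2+2w_n\big(f_n(X_n)-\Lambda_n(f_n)+o(1)\big).
\]
By (\ref{avg}) and Lemma \ref{kron}, $u_n\to0$. This is the first limit in (\ref{cons}).

\subsection{The two bounds from the drift condition}\label{drift}
\emph{Proof of (\ref{mix}).} This is a variant of the usual drift and minorization argument \cite{mt}. Drop the index $n$ and put $B=b/(1-\beta)$. Then $K^kV\le\beta^kV+B$. By invariance, $\Lambda(V\wedge R)\le\Lambda((\beta^kV+B)\wedge R)$, and letting $k$ and then $R$ tend to infinity gives $\Lambda(V)\le B$.

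Let $S$ be the kernel that, from $(x,i)$, draws a point from $P_iP_1^\ell(x,\cdot)$ and sets the label to $1$. By (\ref{stable}), $K^{\ell+1}\ge\eta S$ with $\eta=\delta^{\ell+1}$. By (A5), $S(y,\cdot)$ is within $\rho^\ell KV(y)$ of a law that does not depend on $y$. The measures $\sigma_k=K^{k(\ell+1)}(y,\cdot)-\Lambda$ have mass zero and satisfy $\abs{\sigma_k}(KV)\le V(y)+2B$. Hence
\[
\norm{\sigma_{k+1}}\le(1-\eta)\norm{\sigma_k}+\eta\norm{\sigma_kS}\le(1-\eta)\norm{\sigma_k}+\eta\rho^\ell(V(y)+2B),
\]
and so $\norm{\sigma_k}\le2(1-\eta)^k+\rho^\ell(V(y)+2B)$. Choose $\ell$ and then $k$ to make this at most $\eps^2V(y)/2$ for all $y$. Since also $\norm{\sigma_k}\le2$, we get $\norm{\sigma_k}\le\eps W(y)$.

\medskip\noindent\emph{Proof of (\ref{tight}).} Write $W_n=W(X_n)$, $t=\sqrt\beta$ and $D_n=W_n-\E(W_n\mid\G_{n-1})$. By (A5) and Jensen's inequality,
\begin{equation}\label{rec}
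W_n-C\le t(W_{n-1}-C)+D_n,\qquad\E(D_n^2\mid\G_{n-1})\le\E(W_n^2\mid\G_{n-1})\le\beta W_{n-1}^2+b.
\end{equation}
In particular $\sup_n\E D_n^2\le\sup_n\E W_n^2<\infty$. It suffices to bound $w_{n+L}(W_n-C)$ above by the general term of a convergent series.

Suppose the weights are nonrandom. Iterating (\ref{rec}) gives $W_n-C\le t^nW_0+\sum_{j<n}t^jD_{n-j}$. For each $j$ the martingale $\sum_kw_{k+j+L}D_k$ converges. By Doob's inequality, the supremum of the absolute values of its partial sums has a mean bounded uniformly in $j$. These suprema are thus almost surely summable against $t^j$, and $\sum_nw_{n+L}\sum_{j<n}t^jD_{n-j}$ converges by dominated convergence.

Suppose the weights are nonincreasing. For a constant $R$, the weights $\bar w_n=w_n\mathbf 1\{\sum_{k\le n}w_k^2\le R\}$ are adapted and nonincreasing, so
\[
\E(\bar w_n^2W_n^2)\le\beta\,\E(\bar w_{n-1}^2W_{n-1}^2)+b\,\E\bar w_{n-1}^2 .
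\]
Summing over $n$ and letting $R\to\infty$ shows that $\sum w_n^2W_n^2<\infty$ almost surely. By (\ref{rec}), $\sum w_{n-1}D_n$ then converges. Put $e_n=w_n(W_n-C)$. From (\ref{rec}) and $w_nW_n\le w_{n-1}W_n$,
\[
e_n\le te_{n-1}+\xi_n,\qquad\xi_n=w_{n-1}D_n+C(w_{n-1}-w_n),
\]
and $\sum\xi_n$ converges. Hence $e_n\le t^{n-1}e_1+\sum_{k=2}^nt^{n-k}\xi_k$. The right side is the general term of a convergent series, being the Cauchy product of a geometric series and a convergent one. Finally, $w_{n+L}(W_n-C)\le e_n+C(w_n-w_{n+L})$, and the last term is summable.\qed

\begin{thebibliography}{99}

\bibitem{am}
\textsc{Andrieu, C.} and \textsc{Moulines, \'E.} (2006).
On the ergodicity properties of some adaptive MCMC algorithms.
\textit{Ann. Appl. Probab.}, \textbf{16} 1462--1505.

\bibitem{alr}
\textsc{Atchad\'e, Y.~F.}, \textsc{Lartillot, N.} and \textsc{Robert, C.~P.} (2008).
Bayesian computation for statistical models with intractable normalizing constants.
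arXiv:0804.3152. A later version appeared in \textit{Braz. J. Probab. Stat.}, \textbf{27} (2013) 416--436.

\bibitem{al}
\textsc{Atchad\'e, Y.~F.} and \textsc{Liu, J.~S.} (2010).
The Wang-Landau algorithm in general state spaces: applications and convergence analysis.
\textit{Statist. Sinica}, \textbf{20} 209--233. Cited in \cite{alr} as a 2004 technical report.

\bibitem{ar}
\textsc{Atchad\'e, Y.~F.} and \textsc{Rosenthal, J.~S.} (2005).
On adaptive Markov chain Monte Carlo algorithms.
\textit{Bernoulli}, \textbf{11} 815--828.

\bibitem{breiman}
\textsc{Breiman, L.} (1960).
The strong law of large numbers for a class of Markov chains.
\textit{Ann. Math. Statist.}, \textbf{31} 801--803.

\bibitem{dl}
\textsc{Dai, C.} and \textsc{Liu, J.~S.} (2020).
Wang-Landau algorithm as stochastic optimization and its acceleration.
\textit{Phys. Rev. E}, \textbf{101} 033301.

\bibitem{fjkls}
\textsc{Fort, G.}, \textsc{Jourdain, B.}, \textsc{Kuhn, E.}, \textsc{Leli\`evre, T.} and \textsc{Stoltz, G.} (2015).
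Convergence of the Wang-Landau algorithm.
\textit{Math. Comp.}, \textbf{84} 2297--2327.

\bibitem{fmp}
\textsc{Fort, G.}, \textsc{Moulines, \'E.} and \textsc{Priouret, P.} (2011).
Convergence of adaptive and interacting Markov chain Monte Carlo algorithms.
\textit{Ann. Statist.}, \textbf{39} 3262--3289.

\bibitem{hst}
\textsc{Haario, H.}, \textsc{Saksman, E.} and \textsc{Tamminen, J.} (2001).
An adaptive Metropolis algorithm.
\textit{Bernoulli}, \textbf{7} 223--242.

\bibitem{ha}
\textsc{Harmer, G.~P.} and \textsc{Abbott, D.} (1999).
Losing strategies can win by Parrondo's paradox.
\textit{Nature}, \textbf{402} 864.

\bibitem{kc}
\textsc{Kushner, H.~J.} and \textsc{Clark, D.~S.} (1978).
\textit{Stochastic Approximation Methods for Constrained and Unconstrained Systems}.
Springer, New York.

\bibitem{lv}
\textsc{Laitinen, P.} and \textsc{Vihola, M.} (2024).
An invitation to adaptive Markov chain Monte Carlo convergence theory.
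arXiv:2408.14903.

\bibitem{mt}
\textsc{Meyn, S.~P.} and \textsc{Tweedie, R.~L.} (2009).
\textit{Markov Chains and Stochastic Stability}, 2nd ed.
Cambridge University Press.

\bibitem{rr}
\textsc{Roberts, G.~O.} and \textsc{Rosenthal, J.~S.} (2007).
Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms.
\textit{J. Appl. Probab.}, \textbf{44} 458--475.

\bibitem{wl}
\textsc{Wang, F.} and \textsc{Landau, D.~P.} (2001).
Efficient, multiple-range random walk algorithm to calculate the density of states.
\textit{Phys. Rev. Lett.}, \textbf{86} 2050--2053.

\end{thebibliography}

\end{document}
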